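# A duality-free proof of the semidefinite reformulation for routing with time windows

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the main theorem of Zhang, Baldacci, Sim and Tang, which reformulates a distributionally robust Traveling Salesman Problem with Time Windows (TSPTW) as a mixed integer semidefinite optimization problem. As in their work, the travel times have a known mean, a known positive definite covariance matrix and unrestricted support. The original proof quotes strong duality for the moment problem. We give a short, self-contained proof that uses no duality or separation theorem. We add a point mass to a nearly worst-case distribution, restore its mean and covariance by an affine map, and take one derivative. This yields a formula for the semidefinite variables. We also show that, when there are only deadlines, the reduction to second-order conic constraints follows in a few lines.

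**Keywords** Vehicle routing problem · Time windows · Distributionally robust optimization · Moment problem · Semidefinite optimization

**Mathematics Subject Classification** 90C15 · 90C22 · 90C11 · 60E15

## 1 Introduction

The vehicle routing problem goes back to Dantzig and Ramser [4]. When customers specify time windows and travel times are uncertain, routes must be compared by their risk of lateness. Jaillet et al. [7] measure this risk through the riskiness index of Aumann and Serrano [1]. Zhang et al. [18] introduce the *essential riskiness index*, which accommodates waiting at the customers and correlated travel times. Their main theorem [18, Theorem 1] gives an exact semidefinite formulation when only the mean and covariance of the travel times are known.

The difficulty of the theorem lies in one assertion: a convex piecewise affine function lies below a quadratic that has the same worst-case expectation. Zhang et al. [18] obtain this from the duality theorem of Isii [6]. Both the absence of a duality gap and the attainment of the dual optimum are needed, because the risk constraints may be binding.

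The proofs of this assertion that we know all rest on convex duality. The shortest lets the prescribed moments vary and shows that the worst-case expectation is concave in them and finite near their given values. It then takes a nonvertical supporting hyperplane and evaluates it at point masses. Shapiro [13] develops the value function approach in general, and van Eck et al. [16] give a recent account for scalar random variables. Timpanaro [14] works with supporting hyperplanes of a convex hull, while Marshall and Olkin [8] treat probability bounds through a game.

A second approach assigns a matrix of moments to each affine piece, applies semidefinite duality, and converts the optimal matrices into a distribution. Bertsimas et al. [3] construct worst-case distributions in this way, as do Vandenberghe et al. [17] for probability bounds. Unluturk et al. [15] have recently used such moment matrices for maxima of quadratics.

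Our proof is inspired by an argument from quantum information. Barnett and Croke [2] derive the optimality conditions for a measurement by contracting all its operators along one direction and assigning the deficit to one outcome. We borrow their rank-one contraction. We apply it directly to the random vector, together with the point mass contamination that defines the influence curve of Hampel [5]. Describing a distribution by the moments of its active piece is also an established idea (see, for instance, [3, 9]). We are not aware of an earlier proof of the moment bound along these lines. Our contributions are the following:

- We prove [18, Theorem 1] under its original assumptions, namely a positive definite covariance matrix and unrestricted support. The only analytic tools are the Bolzano–Weierstrass theorem and a derivative in one real variable. The proof dispenses with the supporting hyperplane, the study of neighboring moment problems, the dual semidefinite problem and the construction of a worst-case distribution.
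- The same computation expresses the semidefinite variables through limits of three expectations.
- For the case with deadlines only [18, Theorem 2], we replace the primal and dual matrix certificates of [18, Appendix A.4] by the triangle inequality, the Cauchy–Schwarz inequality and a difference of two squares.

In Sect. 2, we recall the model. In Sect. 3, we construct the quadratic bound, and in Sect. 4 we apply it to routing. We discuss the scope of the argument in Sect. 5 and conclude in Sect. 6. The proofs are in Appendix A, and none of them uses a result from the references.

**Notation**

Boldface letters stand for vectors and matrices, a prime for transposition, and a tilde for a random quantity. We write $\operatorname{tr}$ for the trace, $\|\cdot\|$ for the Euclidean norm and $\boldsymbol I$ for the identity matrix. The cone of symmetric positive semidefinite matrices of order $d$ is $\mathbb S_+^{d}$. For a scalar $v_0$, a vector $\boldsymbol v\in\mathbb R^d$ and a symmetric matrix $\boldsymbol V\in\mathbb R^{d\times d}$, we put

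$$
\boldsymbol M(v_0,\boldsymbol v,\boldsymbol V)=\begin{bmatrix} v_0 & \boldsymbol v'/2\\ \boldsymbol v/2 & \boldsymbol V\end{bmatrix}.
$$

## 2 A model for TSPTW with known mean and covariance

We follow the model of Zhang et al. [18]. A directed network has nodes $\mathcal N=\{1,\dots,n\}$ and arcs $\mathcal A$, with origin $1$ and destination $n$. The sets of arcs entering and leaving node $i$ are $\delta^-(i)$ and $\delta^+(i)$, where $\delta^-(1)=\delta^+(n)=\emptyset$. The arc costs are $\boldsymbol c$ and the budget is $B$. Node $i$ has the time window $[\underline\tau_i,\overline\tau_i]$, with $\underline\tau_1=0$ and $\overline\tau_1=\infty$. Let

$$
\underline{\mathcal N}=\{i\in\mathcal N\mid \underline\tau_i>0\},\qquad \overline{\mathcal N}=\{i\in\mathcal N\mid \overline\tau_i<\infty\}.
$$

Routes are described by the set $\mathcal S$ of pairs $(\boldsymbol x,\boldsymbol s)$, $\boldsymbol s=(\boldsymbol s^l)_{l\in\mathcal N}$, such that:

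i) $\boldsymbol x\in\{0,1\}^{|\mathcal A|}$ selects one arc of $\delta^+(i)$ for each $i\ne n$, and one arc of $\delta^-(i)$ for each $i\neq1$;

ii) $\boldsymbol s^1=\boldsymbol 0$ and, for $l\ne1$, $\boldsymbol s^l$ is a unit flow from node $1$ to node $l$ with $\boldsymbol 0\le\boldsymbol s^l\le\boldsymbol x$.

For travel times $\boldsymbol z$, the delay at node $l\in\overline{\mathcal N}$ is defined by

$$
\xi_l(\boldsymbol s,\boldsymbol z)=\max_{k\in\underline{\mathcal N}\cup\{1\}}\Big\{\sum_{a\in\delta^-(k)}s^l_a\underline\tau_k+\boldsymbol z'(\boldsymbol s^l-\boldsymbol s^k)\Big\}-\overline\tau_l .
$$

The *cross moment ambiguity set* $\mathbb F$ consists of all distributions on $\mathbb R^{|\mathcal A|}$ with mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$, where $\boldsymbol\Sigma$ is positive definite. The assumption $\boldsymbol\mu>\boldsymbol 0$ of [18] will not be needed. Minimizing the sum of the essential riskiness indexes is the problem [18, Problem (10)]

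$$
\begin{aligned}
\min\ &\sum_{l\in\overline{\mathcal N}}\alpha_l\\
\text{s.t. }&\sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}\big(\max\{\xi_l(\boldsymbol s,\tilde{\boldsymbol z}),-\alpha_l\}\big)\le0, &&\forall l\in\overline{\mathcal N},\\
&\boldsymbol c'\boldsymbol x\le B,\quad(\boldsymbol x,\boldsymbol s)\in\mathcal S,\quad\boldsymbol\alpha\ge\boldsymbol 0.
\end{aligned}\tag{1}
$$

## 3 An explicit quadratic bound

Let $\boldsymbol\Sigma\in\mathbb R^{d\times d}$ be positive definite. We call a random vector in $\mathbb R^d$ *admissible* if it has mean $\boldsymbol 0$ and covariance $\boldsymbol\Sigma$. A normal vector with these moments is an example. Consider

$$
f(\boldsymbol u)=\max_{k\in\{1,\dots,K\}}\{b_{k0}+\boldsymbol b_k'\boldsymbol u\},\qquad Z=\sup_{\tilde{\boldsymbol u}\text{ admissible}}\mathbb E\big(f(\tilde{\boldsymbol u})\big).
$$

For an admissible $\tilde{\boldsymbol u}$, let $(\tilde b_0,\tilde{\boldsymbol b})$ be the coefficients of the first piece that attains the maximum in $f(\tilde{\boldsymbol u})$. We record

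$$
h_0=\mathbb E(\tilde b_0),\qquad \boldsymbol h=\mathbb E(\tilde{\boldsymbol b}),\qquad \boldsymbol H=\mathbb E(\tilde{\boldsymbol u}\tilde{\boldsymbol b}'),\tag{2}
$$

so that $\mathbb E(f(\tilde{\boldsymbol u}))=h_0+\operatorname{tr}(\boldsymbol H)$. Let $\mathcal H$ be the closure of the set of all triples $(h_0,\boldsymbol h,\boldsymbol H)$ obtained in this way.

**Proposition 1** *The value $Z$ is finite, and some triple in $\mathcal H$ satisfies $h_0+\operatorname{tr}(\boldsymbol H)=Z$. For any such triple, let*

$$
v_0=Z-\tfrac12\operatorname{tr}(\boldsymbol H),\qquad \boldsymbol v=\boldsymbol h,\qquad \boldsymbol V=\tfrac14\big(\boldsymbol\Sigma^{-1}\boldsymbol H+\boldsymbol H'\boldsymbol\Sigma^{-1}\big).\tag{3}
$$

*Then $v_0+\operatorname{tr}(\boldsymbol\Sigma\boldsymbol V)=Z$ and*

$$
f(\boldsymbol w)\le v_0+\boldsymbol v'\boldsymbol w+\boldsymbol w'\boldsymbol V\boldsymbol w,\qquad\forall\boldsymbol w\in\mathbb R^d.\tag{4}
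$$

*Proof* Given in Appendix A.1. □

Inequality (4) compares a gain with a cost. A small mass placed at $\boldsymbol w$ earns $f(\boldsymbol w)$ per unit. To preserve the moments, the remaining mass must be shifted and rescaled, and the first-order cost of doing so is quadratic in $\boldsymbol w$. At the supremum, the gain cannot exceed the cost.

*Example 1* Let $d=1$, $\Sigma=1$ and $f(u)=\max\{0,u\}$. Then $\mathbb E(f(\tilde u))=\mathbb E(|\tilde u|)/2\le1/2$, with equality when $\tilde u=\pm1$ with equal probabilities. This distribution has $(h_0,h,H)=(0,1/2,1/2)$, and (4) reads $\max\{0,w\}\le(w+1)^2/4$.

*Remark* For a particular piecewise affine function, Rontsis et al. [11] show that the optimal semidefinite variable is the derivative of the bound with respect to the moments. They start from the semidefinite formulation, whereas here a derivative is used to establish it.

## 4 Conic reformulations of the routing problem

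### 4.1 Time windows

For $l\in\overline{\mathcal N}$ and $k\in\underline{\mathcal N}\cup\{1\}$, we abbreviate

$$
m_{lk}(\boldsymbol s)=\overline\tau_l-\sum_{a\in\delta^-(k)}s^l_a\underline\tau_k-\boldsymbol\mu'(\boldsymbol s^l-\boldsymbol s^k),
$$

which is affine in $\boldsymbol s$.

**Theorem 1** (Zhang et al. [18, Theorem 1]) *Under the cross moment ambiguity set with $\boldsymbol\Sigma$ positive definite, $(\boldsymbol x,\boldsymbol s,\boldsymbol\alpha)$ is feasible in Problem* (1) *if and only if it extends to a feasible solution of*

$$
\begin{aligned}
\min\ &\sum_{l\in\overline{\mathcal N}}\alpha_l\\
\text{s.t. }&v_{l0}+\operatorname{tr}(\boldsymbol\Sigma\boldsymbol V_l)\le\alpha_l,&&\forall l\in\overline{\mathcal N},\\
&\boldsymbol M(v_{l0},\boldsymbol v_l,\boldsymbol V_l)\in\mathbb S_+^{|\mathcal A|+1},&&\forall l\in\overline{\mathcal N},\\
&\boldsymbol M\big(v_{l0}+m_{lk}(\boldsymbol s)-\alpha_l,\ \boldsymbol v_l-\boldsymbol s^l+\boldsymbol s^k,\ \boldsymbol V_l\big)\in\mathbb S_+^{|\mathcal A|+1},&&\forall l\in\overline{\mathcal N},\ k\in\underline{\mathcal N}\cup\{1\},\\
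&\boldsymbol c'\boldsymbol x\le B,\quad(\boldsymbol x,\boldsymbol s)\in\mathcal S,\quad\boldsymbol\alpha\ge\boldsymbol 0.
\end{aligned}\tag{5}
$$

*In particular, the two problems have the same optimal value and the same optimal routes.*

*Proof* Given in Appendix A.2. □

The quadratic in Proposition 1 has expectation exactly $Z$, so binding risk constraints need no separate argument.

### 4.2 Deadlines

Without earliest service times, each risk constraint involves only two affine pieces, and the matrix variables can be eliminated.

**Theorem 2** (Zhang et al. [18, Theorem 2]) *Suppose, in addition to the assumptions of Theorem 1, that $\underline{\mathcal N}=\emptyset$. Then Problem* (1) *has the same feasible solutions as*

$$
\begin{aligned}
\min\ &\sum_{l\in\overline{\mathcal N}}\alpha_l\\
\text{s.t. }&(\boldsymbol s^l)'\boldsymbol\Sigma\boldsymbol s^l\le4\alpha_l(\overline\tau_l-\boldsymbol\mu'\boldsymbol s^l),&&\forall l\in\overline{\mathcal N},\\
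&\boldsymbol c'\boldsymbol x\le B,\quad(\boldsymbol x,\boldsymbol s)\in\mathcal S,\quad\boldsymbol\alpha\ge\boldsymbol 0.
\end{aligned}\tag{6}
$$

*Proof* Given in Appendix A.3. □

Zhang et al. [18] point out that this theorem also follows by combining results of Popescu [10] and Scarf [12]. Like their own proof, ours works directly with the semidefinite constraints and uses the square of an affine function for one implication.

## 5 Extensions

The proof of Proposition 1 uses two facts about $f$. At each point, a measurably chosen affine function touches $f$ from below, and the resulting triples (2) are bounded. The proof therefore applies unchanged to a differentiable convex function on $\mathbb R^d$ with $\|\nabla f(\boldsymbol u)\|\le C(1+\|\boldsymbol u\|)$ for some constant $C$. We take $\tilde{\boldsymbol b}=\nabla f(\tilde{\boldsymbol u})$ and $\tilde b_0=f(\tilde{\boldsymbol u})-\tilde{\boldsymbol b}'\tilde{\boldsymbol u}$. Every integrand in (2) is then bounded by a constant multiple of $1+\|\tilde{\boldsymbol u}\|^2$, whose expectation is $1+\operatorname{tr}(\boldsymbol\Sigma)$.

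## 6 Conclusions and open questions

We have derived the semidefinite reformulation of the TSPTW with known mean and positive definite covariance from a single perturbation that preserves both moments. The argument is more special than moment duality: it relies on the convexity of the integrand and on the freedom to move outcomes by an affine map. It would be interesting to find a similar perturbation when the support is restricted, for instance to nonnegative travel times.

## A Proofs of the results

### A.1 Proof of Proposition 1

The triples (2) are bounded, because $(\tilde b_0,\tilde{\boldsymbol b})$ takes values in a fixed finite set and $\mathbb E(\|\tilde{\boldsymbol u}\|)\le\sqrt{\operatorname{tr}(\boldsymbol\Sigma)}$. Hence $\mathcal H$ is compact, and $h_0+\operatorname{tr}(\boldsymbol H)$ attains its supremum $Z$ on $\mathcal H$.

Fix $\boldsymbol w\in\mathbb R^d$. For $\epsilon\ge0$ small enough that $\epsilon\,\boldsymbol w'\boldsymbol\Sigma^{-1}\boldsymbol w\le2$, let

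$$
t=2\epsilon-\epsilon^2\boldsymbol w'\boldsymbol\Sigma^{-1}\boldsymbol w\ \ge 0,\qquad \boldsymbol T=\sqrt{1+t}\,\big(\boldsymbol I-\epsilon\,\boldsymbol w\boldsymbol w'\boldsymbol\Sigma^{-1}\big).
$$

Multiplying out gives $\boldsymbol T\boldsymbol\Sigma\boldsymbol T'=(1+t)(\boldsymbol\Sigma-t\boldsymbol w\boldsymbol w')$. Given an admissible $\tilde{\boldsymbol u}$, we toss an independent coin and set

$$
\tilde{\boldsymbol y}=\begin{cases}\boldsymbol w,&\text{with probability } t/(1+t),\\ \boldsymbol T\tilde{\boldsymbol u}-t\boldsymbol w,&\text{with probability }1/(1+t).\end{cases}
$$

This vector is admissible, since its mean is $\boldsymbol 0$ and

$$
(1+t)\,\mathbb E(\tilde{\boldsymbol y}\tilde{\boldsymbol y}')=t\boldsymbol w\boldsymbol w'+\boldsymbol T\boldsymbol\Sigma\boldsymbol T'+t^2\boldsymbol w\boldsymbol w'=(1+t)\boldsymbol\Sigma .
$$

Thus $Z\ge\mathbb E(f(\tilde{\boldsymbol y}))$. As $f$ dominates each of its pieces, we have $f(\boldsymbol T\tilde{\boldsymbol u}-t\boldsymbol w)\ge\tilde b_0+\tilde{\boldsymbol b}'(\boldsymbol T\tilde{\boldsymbol u}-t\boldsymbol w)$, and so

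$$
(1+t)Z\ \ge\ t f(\boldsymbol w)+h_0+\operatorname{tr}(\boldsymbol T\boldsymbol H)-t\,\boldsymbol h'\boldsymbol w.\tag{7}
$$

Neither $t$ nor $\boldsymbol T$ depends on $\tilde{\boldsymbol u}$, so by continuity (7) holds for every triple in $\mathcal H$.

Now take any triple in $\mathcal H$ with $h_0+\operatorname{tr}(\boldsymbol H)=Z$. Then (7) is an equality at $\epsilon=0$, where $dt/d\epsilon=2$ and $d\boldsymbol T/d\epsilon=\boldsymbol I-\boldsymbol w\boldsymbol w'\boldsymbol\Sigma^{-1}$. Comparing the right derivatives of its two sides at $\epsilon=0$ gives

$$
2Z\ \ge\ 2f(\boldsymbol w)+\operatorname{tr}(\boldsymbol H)-\boldsymbol w'\boldsymbol\Sigma^{-1}\boldsymbol H\boldsymbol w-2\boldsymbol h'\boldsymbol w .
$$

The choice of triple does not depend on $\boldsymbol w$, so this is (4). Finally, (3) gives $\operatorname{tr}(\boldsymbol\Sigma\boldsymbol V)=\operatorname{tr}(\boldsymbol H)/2=Z-v_0$. □

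### A.2 Proof of Theorem 1

Fix $(\boldsymbol x,\boldsymbol s,\boldsymbol\alpha)$ and $l\in\overline{\mathcal N}$. We apply Sect. 3 with $\tilde{\boldsymbol u}=\tilde{\boldsymbol z}-\boldsymbol\mu$ and

$$
f(\boldsymbol u)=\max\Big\{0,\ \max_{k\in\underline{\mathcal N}\cup\{1\}}\big\{\alpha_l-m_{lk}(\boldsymbol s)+(\boldsymbol s^l-\boldsymbol s^k)'\boldsymbol u\big\}\Big\}.
$$

After adding $\alpha_l$ to both sides, the risk constraint of Problem (1) at node $l$ reads $Z\le\alpha_l$.

A quadratic $v_0+\boldsymbol v'\boldsymbol w+\boldsymbol w'\boldsymbol V\boldsymbol w$ is nonnegative everywhere if and only if $\boldsymbol M(v_0,\boldsymbol v,\boldsymbol V)$ is positive semidefinite. Indeed, it is the quadratic form of this matrix at $(1,\boldsymbol w)$, and the multiples of such vectors are dense. The matrix constraints of Problem (5) at node $l$ therefore say that

$$
q(\boldsymbol w)=v_{l0}+\boldsymbol v_l'\boldsymbol w+\boldsymbol w'\boldsymbol V_l\boldsymbol w
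$$

dominates every piece of $f$, that is, $q\ge f$.

If the constraints of Problem (5) hold at node $l$, then every admissible $\tilde{\boldsymbol u}$ satisfies

$$
\mathbb E(f(\tilde{\boldsymbol u}))\le\mathbb E(q(\tilde{\boldsymbol u}))=v_{l0}+\operatorname{tr}(\boldsymbol\Sigma\boldsymbol V_l)\le\alpha_l,
$$

so $Z\le\alpha_l$. Conversely, if $Z\le\alpha_l$, then the coefficients (3) satisfy these constraints by Proposition 1. Each node has its own auxiliary variables, and the two problems share the remaining constraints and the objective. □

### A.3 Proof of Theorem 2

Fix $(\boldsymbol x,\boldsymbol s)\in\mathcal S$, $l\in\overline{\mathcal N}$ and $\alpha=\alpha_l\ge0$. Let $m=\overline\tau_l-\boldsymbol\mu'\boldsymbol s^l$ and $\sigma=\|\boldsymbol\Sigma^{1/2}\boldsymbol s^l\|$. Since $l\ne1$, the flow $\boldsymbol s^l$ is nonzero, so $\sigma>0$. By Appendix A.2, the risk constraint at node $l$ holds if and only if some quadratic $q(\boldsymbol w)=v_0+\boldsymbol v'\boldsymbol w+\boldsymbol w'\boldsymbol V\boldsymbol w$, with $\boldsymbol V$ symmetric, satisfies

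$$
v_0+\operatorname{tr}(\boldsymbol\Sigma\boldsymbol V)\le\alpha,\qquad q(\boldsymbol w)\ge\max\{0,\ \alpha-m+\boldsymbol w'\boldsymbol s^l\},\quad\forall\boldsymbol w.\tag{8}
$$

We show that such a quadratic exists if and only if $\sigma^2\le4\alpha m$.

Suppose that (8) holds, and put $\theta=\operatorname{tr}(\boldsymbol\Sigma\boldsymbol V)$ and $v_1=v_0-\alpha+m$. Then $v_0,v_1,\theta\ge0$, with $v_0+\theta\le\alpha$ and $v_1+\theta\le m$. Since $q$ is nonnegative on each line through the origin, its discriminant there gives $(\boldsymbol v'\boldsymbol w)^2\le4v_0\,\boldsymbol w'\boldsymbol V\boldsymbol w$. Summing over the columns $\boldsymbol w$ of $\boldsymbol\Sigma^{1/2}$ gives $\|\boldsymbol\Sigma^{1/2}\boldsymbol v\|^2\le4v_0\theta$. The same argument for $q(\boldsymbol w)-(\alpha-m+\boldsymbol w'\boldsymbol s^l)$ gives $\|\boldsymbol\Sigma^{1/2}(\boldsymbol v-\boldsymbol s^l)\|^2\le4v_1\theta$. By the triangle and Cauchy–Schwarz inequalities,

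$$
\sigma\le2\sqrt{v_0\theta}+2\sqrt{\theta v_1}\le2\sqrt{(v_0+\theta)(\theta+v_1)}\le2\sqrt{\alpha m}.
$$

Conversely, suppose that $\sigma^2\le4\alpha m$. Then $\alpha,m>0$, and we take

$$
q(\boldsymbol w)=\frac{(\boldsymbol w'\boldsymbol s^l+2\alpha)^2}{4(\alpha+m)}=\alpha-m+\boldsymbol w'\boldsymbol s^l+\frac{(\boldsymbol w'\boldsymbol s^l-2m)^2}{4(\alpha+m)}.
$$

The two expressions show that $q$ dominates both pieces in (8). Moreover,

$$
v_0+\operatorname{tr}(\boldsymbol\Sigma\boldsymbol V)=\frac{4\alpha^2+\sigma^2}{4(\alpha+m)}\le\alpha ,
$$

so (8) holds. □
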